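# Subspace Detours from Samples: A Sharp Threshold between Monge–Knothe and Monge-Independent Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muzellec and Cuturi gave two ways to extend a transport that is optimal on a $k$-dimensional subspace $E$. The Monge–Knothe (MK) map is the limit of optimal maps when the cost on $E^\perp$ receives a weight $\varepsilon\to0$. The Monge-Independent (MI) plan is, for compactly supported measures, the limit of matchings of $n$ samples computed with $\varepsilon=0$. The limits in $\varepsilon$ and $n$ therefore do not commute. We study the joint limit, assuming only that the measures have densities and finite second moments. As $\varepsilon\to0$ and $n\to\infty$, the empirical optimal plan converges to MK if and only if $n\varepsilon^{k/2}\to\infty$, and to MI if and only if $n\varepsilon^{k/2}\to0$. This strengthens both known limits and proves the conjecture that compactness is unnecessary. We obtain the corresponding thresholds for any number of nested subspaces. In particular, the weights $1,\varepsilon,\dots,\varepsilon^{d-1}$ recover the Knothe–Rosenblatt map from samples exactly when $n\varepsilon^{d(d-1)/4}\to\infty$. For $k=1$ we also identify the limit at the threshold, a family of plans joining MI to MK.

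## 1 Introduction

A triangular transport first matches the marginals of two measures on a subspace $E$, and then matches their conditional laws. Such transports give priority to chosen features [13] and provide conditional samplers [2, 8, 9]. Their definition cannot be applied directly to data: samples from a density have distinct projections, so every empirical conditional law is a Dirac mass. The usual substitute is a single optimal transport (OT) problem between the samples, with cost

$$|x_E-y_E|^2+\varepsilon\,|x_{E^\perp}-y_{E^\perp}|^2 .$$

This paper determines which weights $\varepsilon=\varepsilon(n)$ make that procedure consistent.

**Transport with Re-weighted Costs.** Carlier, Galichon and Santambrogio [7] obtained the Knothe–Rosenblatt (KR) map as a limit of OT maps for degenerating quadratic costs, and Bonnotte [4] studied the resulting path of maps. Muzellec and Cuturi proved the two-block version, whose limit is the MK map [13, Prop. 2]. A Hilbert space version appears in [9]. These results concern fixed measures.

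For samples and $\varepsilon=0$, the limit is instead the MI plan [13, Prop. 3]. That statement assumes compact supports, and its authors conjectured that this hypothesis can be relaxed. Chemseddine et al. [8] give a similar example of an independent limit, and show that conditional OT is recovered along a subsequence of sample sizes chosen after the weights. Zeng and Bura [15] use a suitably tuned empirical coupling to prove consistency of a dimension reduction method. Baptista et al. [2] analyze a Gaussian plug-in estimator with $\varepsilon\asymp n^{-1/3}$ and use that scaling as a guide for nonparametric estimators. We know of no earlier necessary and sufficient condition, even for Gaussian measures.

**Our approach.** We show that the relevant parameter is $N=n\varepsilon^{k/2}$, the order of the number of projected samples in a ball of radius $\sqrt\varepsilon$. The limit is MK when $N\to\infty$, MI when $N\to0$, and neither when $N$ stays of order one.

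At this threshold, the cost on $E^\perp$ can be much smaller than the sampling error on $E$. For uniform projections on $[0,1]$, the expected projected cost is $1/(3(n+1))$, while the threshold is $\varepsilon\asymp n^{-2}$. We therefore compare the optimal matching with other matchings of the same samples, using three arguments:

- Above the threshold, Minty's parametrization of monotone sets [12], used in OT in [10], yields large groups of pairs that can be permuted almost for free. We combine this with the comparison argument of [7].
- Below it, we show that a sample has essentially one possible partner, whatever its component in $E^\perp$. We leave one point out, as in the cavity method [1, 11], and use an elementary average bound on approximate subdifferentials, similar in spirit to [6].
- At the threshold, we show that bringing two samples closer reduces the cost of exchanging their partners, however the rest of the matching reacts.

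**Paper Structure.** Section 2 defines the plans under study. Section 3 states the threshold theorem and derives it from three propositions. Section 4 gives explicit limits for Gaussians and for slices, and Section 5 lists the consequences for the choice of weights. The longer proofs are in the supplementary material, Section 6.

**Notations.** Throughout, $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ are absolutely continuous (a.c.) probability measures with finite second moments. The set of their couplings is $\Pi(\mu,\nu)$. We write $\mu_E$ for the marginal on a subspace $E$, and $\mu_u$ for the conditional law on $E^\perp$ given $u\in E$. Weak convergence is denoted $\rightharpoonup$. All results also hold along subsequences of sample sizes.

## 2 Triangular Maps, Detours and Empirical Plans

**Brenier Maps.** Between two a.c. measures in $\mathcal P_2$, the optimal plan for the quadratic cost is unique and is induced by an almost everywhere invertible map [5]. Optimal plans can be selected measurably in their marginals [14, Cor. 5.22]. If the marginals converge in $W_2$, limit points of optimal plans are optimal [14, Thm. 5.20]. We also use that $\mathbb E W_2^2(\mu_n,\mu)\to0$ for the empirical measures $\mu_n$ of any $\mu\in\mathcal P_2$.

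**Block-Triangular Maps.** Fix an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_r$ with $d_j=\dim E_j\ge1$. Let $x^j$ be the component of $x$ in $E_j$, and let $p_j$ be the projection onto $F_j=E_1\oplus\dots\oplus E_j$.

Let $K_1$ be the Brenier map from $\mu_{F_1}$ to $\nu_{F_1}$. Recursively, set $K_{j+1}(u,x^{j+1})=(K_j(u),T_u(x^{j+1}))$. Here $T_u$ is the Brenier map from the $\mu$-law of $x^{j+1}$ given $p_jx=u$ to the $\nu$-law of $y^{j+1}$ given $p_jy=K_j(u)$. These laws are a.c., so each $K_j$ is an a.e. invertible transport from $\mu_{F_j}$ to $\nu_{F_j}$. Conditioning on $u$ and applying Brenier's theorem gives the following characterization, as in [13, Prop. 1].

> **(C)** Among couplings of $\mu_{F_{j+1}}$ and $\nu_{F_{j+1}}$ concentrated on $\{p_jy=K_j(p_jx)\}$, the plan induced by $K_{j+1}$ is the unique maximizer of $\int x^{j+1}\cdot y^{j+1}$.

**Definition 1 (Detour of depth $j$).** The plan $\kappa_j\in\Pi(\mu,\nu)$ is the law of $((U,A),(K_j(U),B))$, where $U\sim\mu_{F_j}$ and, given $U$, the vectors $A\sim\mu_U$ and $B\sim\nu_{K_j(U)}$ are independent. In particular $\kappa_r=(\mathrm{Id},K_r)_\sharp\mu$.

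For $r=2$ we have $\kappa_1=\pi_{\rm MI}$ and $\kappa_2=\pi_{\rm MK}$. For $r=d$, the map $K_d$ is the KR map.

The plans $\kappa_1,\dots,\kappa_r$ are mutually singular. Indeed, for $i<j$ the set $\{p_{i+1}y=K_{i+1}(p_{i+1}x)\}$ carries $\kappa_j$. It is $\kappa_i$-null, because under $\kappa_i$ the law of $y^{i+1}$ given $x$ has a density.

**Empirical Plans.** Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent. Take weights $1=w_1\ge\dots\ge w_r\ge0$ depending on $n$, of which only $w_r$ may vanish. We always assume

$$w_{j+1}/w_j\to0\qquad(1\le j<r).$$

Let the permutation $\sigma$ minimize $\sum_{i,j}w_j|X_i^j-Y_{\sigma(i)}^j|^2$. Equivalently, it maximizes the *score* $\sum_{i,j}w_jX_i^j\cdot Y_{\sigma(i)}^j$. It is a.s. unique, since given the $Y$'s the difference of two scores is a nonzero linear function of the $X$'s. Set

$$\hat\pi_n=\frac1n\sum_{i=1}^n\delta_{(X_i,Y_{\sigma(i)})},\qquad \bar\pi_n=\mathbb E\hat\pi_n\in\Pi(\mu,\nu).$$

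The mean plan $\bar\pi_n$ is the expected batch plan of [3] for the weighted cost. It is the law of $(X_I,Y_{\sigma(I)})$, where $I$ always denotes an independent uniform index in $\{1,\dots,n\}$.

By the law of large numbers, the marginals of $\hat\pi_n$ converge and its second moment converges in $L^1$. So, for a deterministic $\kappa\in\Pi(\mu,\nu)$, weak convergence $\hat\pi_n\rightharpoonup\kappa$ in probability is equivalent to $\mathbb EW_2^2(\hat\pi_n,\kappa)\to0$. It suffices to test it on products $\varphi(x)\psi(y)$ of bounded continuous functions.

## 3 From Monge-Independent to Monge–Knothe Transport

**Definition 2 (Effective sample sizes).** Set $N_0=n$, $N_r=0$, and

$$N_j=n\prod_{i\le j}\Big(\frac{w_{j+1}}{w_i}\Big)^{d_i/2}\qquad(1\le j<r).$$

For $1\le j<r$ we have $N_j/N_{j-1}=(w_{j+1}/w_j)^{(\dim F_j)/2}\to0$.

**Theorem 1 (Sharp threshold).** *For each $1\le j\le r$, the following are equivalent:*

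*(a) $N_{j-1}\to\infty$ and $N_j\to0$;*

*(b) $\mathbb E W_2^2(\hat\pi_n,\kappa_j)\to0$;*

*(c) $\bar\pi_n\rightharpoonup\kappa_j$.*

*For $j=r$, they are also equivalent to*

*(d) $\mathbb E\,\frac1n\sum_i|Y_{\sigma(i)}-K_r(X_i)|^2\to0$.*

No continuity or boundedness of the densities is required, and the supports are arbitrary. The theorem follows from three propositions, proved in Sections 6.2–6.4.

**Proposition 1 (Above the threshold).** *If $N_{j-1}\to\infty$, then*

$$\mathbb E\,|p_jY_{\sigma(I)}-K_j(p_jX_I)|^2\to0. \tag{H$_j$}$$

**Proposition 2 (Below the threshold).** *If $j<r$, $N_{j-1}\to\infty$ and $N_j\to0$, then $\hat\pi_n\rightharpoonup\kappa_j$ in probability.*

**Proposition 3 (At the threshold).** *Suppose that $N_j$ has a limit in $(0,\infty)$. Then every limit point $\pi$ of $\bar\pi_n$ satisfies*

$$\text{(i)}\ \ \pi\ll\kappa_j,\qquad\qquad\text{(ii)}\ \ \int|x^{j+1}-y^{j+1}|^2\,d\pi<\int|x^{j+1}-y^{j+1}|^2\,d\kappa_j .$$

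*Proof of Theorem 1.* For $j<r$, (a) implies (b) by Proposition 2. For $j=r$, (a) implies (d) by Proposition 1, and (d) implies (b) by comparing $\hat\pi_n$ with the empirical measure of the pairs $(X_i,K_r(X_i))$. Taking expectations shows that (b) implies (c).

Assume (c). Consider any subsequence along which every $N_i$ converges in $[0,\infty]$, and let $i\ge1$ be the first index with a finite limit. If that limit were positive, Proposition 3 would give $\kappa_j\ll\kappa_i$ and $\kappa_j\ne\kappa_i$, contradicting mutual singularity. So $N_{i-1}\to\infty$ and $N_i\to0$. The first part of the proof gives $\kappa_i=\kappa_j$, hence $i=j$. This proves (a). ∎

**MK as a limit for fixed measures.** Theorem 1 contains [13, Prop. 2]. For fixed $\varepsilon>0$, the plans $\bar\pi_n$ converge to the optimal plan $(\mathrm{Id},T_\varepsilon)_\sharp\mu$. Given $\varepsilon_m\to0$, choose increasing $n_m$ so that these two plans are within $1/m$ and $n_m\varepsilon_m^{k/2}\to\infty$. Then $(\mathrm{Id},T_{\varepsilon_m})_\sharp\mu\rightharpoonup\pi_{\rm MK}$, and Lemma 1 below gives $T_{\varepsilon_m}\to T_{\rm MK}$ in $L^2(\mu)$.

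**MI without compactness.** The case $r=2$, $w_2=0$ proves the conjecture of [13], with no additional assumption. Here the convergence is also almost sure.

**Proposition 4.** *Let $r=2$ and $w_2=0$, and take the samples from two independent infinite i.i.d. sequences. Then $W_2(\hat\pi_n,\pi_{\rm MI})\to0$ almost surely.*

*Proof.* Write $U_i=p_1X_i$ and $V_i=p_1Y_i$. For bounded continuous $\varphi,\psi$, let $\bar\varphi(U_i)=\mathbb E[\varphi(X_i)\mid U_i]$ and $\bar\psi(V_i)=\mathbb E[\psi(Y_i)\mid V_i]$. The projections determine $\sigma$. Given them, the terms $\varphi(X_i)\psi(Y_{\sigma(i)})$ are independent. By Hoeffding's inequality and Borel–Cantelli, their average differs from $\frac1n\sum_i\bar\varphi(U_i)\bar\psi(V_{\sigma(i)})$ by $o(1)$ a.s.

By stability, the projected plans converge a.s. to $(\mathrm{Id},K_1)_\sharp\mu_{E_1}$. Approximate $\bar\varphi,\bar\psi$ in $L^1$ by continuous functions with the same bounds, and control the errors by the strong law for each marginal. The last average then tends a.s. to $\int\bar\varphi\,(\bar\psi\circ K_1)\,d\mu_{E_1}=\int\varphi\otimes\psi\,d\pi_{\rm MI}$. A countable family of test functions and the strong law for second moments complete the proof. ∎

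## 4 Explicit Limits for Gaussians and for Slices

**Gaussian Detours.** Let $\mu,\nu$ be centered Gaussians whose covariances have Cholesky factors $L_\mu,L_\nu$, and let the blocks be the coordinate axes. The KR map is $L_\nu L_\mu^{-1}$ [13, Prop. 5]. Since the factors are triangular, $\kappa_j$ is the law of $(L_\mu Z,L_\nu Z')$, where the standard Gaussian vectors $Z,Z'$ share their first $j$ coordinates and are otherwise independent. Each threshold in Theorem 1 adds one shared coordinate.

**Critical Plans on a Slice.** Let $r=2$, $\dim E_1=1$ and $w_2=\varepsilon$. The limit at the threshold is described by a matching of two marked renewal processes.

Fix $\tau>0$ and a.c. laws $P,P'\in\mathcal P_2(E_2)$. For $i\in\mathbb Z$, take independent variables $\eta_i,\eta_i'\sim\mathrm{Exp}(1)$, $a_i\sim P$ and $b_i\sim P'$. Set $\mathsf u_0=\mathsf v_0=0$, $\mathsf u_{i+1}-\mathsf u_i=\eta_i$ and $\mathsf v_{i+1}-\mathsf v_i=\eta_i'$. Call $p\in\mathbb Z$ a *cut* if $\tau\Theta_p\Theta'_p<1$, where

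$$\Theta_p=\sup_{i\le p<i'}\frac{|a_{i'}-a_i|}{\mathsf u_{i'}-\mathsf u_i},\qquad \Theta_p'=\sup_{i\le p<i'}\frac{|b_{i'}-b_i|}{\mathsf v_{i'}-\mathsf v_i}.$$

For consecutive cuts $p<p'$, let $\mathsf s$ be the permutation of $\{p+1,\dots,p'\}$ maximizing $\sum_i(\mathsf u_i\mathsf v_{\mathsf s(i)}+\tau\,a_i\cdot b_{\mathsf s(i)})$. This defines $\mathsf s$ on $\mathbb Z$ almost surely (Section 6.5). Let $\gamma_\tau(P,P')$ be the law of $(a_0,b_{\mathsf s(0)})$.

**Proposition 5 (Critical limit for slices).** *Let $f,g$ be the densities of $\mu_{E_1},\nu_{E_1}$, and let $S=K_1$. If $n\sqrt\varepsilon\to N\in(0,\infty)$, then $\mathbb EW_2^2(\hat\pi_n,\pi^N)\to0$. Here $\pi^N$ is the law of $((U,A),(S(U),B))$, where $U\sim\mu_{E_1}$ and, given $U=u$,*

$$(A,B)\sim\gamma_{\tau(u)}(\mu_u,\nu_{S(u)}),\qquad \tau(u)=N^2f(u)\,g(S(u)).$$

*Moreover $\pi^N\rightharpoonup\pi_{\rm MI}$ as $N\to0$, and $\pi^N\rightharpoonup\pi_{\rm MK}$ as $N\to\infty$.*

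The proof is in Section 6.5.

## 5 Selecting the Weights

**One Subspace.** Taking $r=2$ and $d_1=k$ gives $N_1=n\varepsilon^{k/2}$.

**Corollary 1.** *Let $\varepsilon\to0$. Then $\hat\pi_n\to\pi_{\rm MK}$ in probability if and only if $\varepsilon n^{2/k}\to\infty$, and $\hat\pi_n\to\pi_{\rm MI}$ in probability if and only if $\varepsilon n^{2/k}\to0$.*

The consistent range $n^{-2/k}\ll\varepsilon\ll1$ depends neither on the measures nor on the ambient dimension.

**Knothe–Rosenblatt Weights.** Taking $r=d\ge2$ and $w_j=\varepsilon^{j-1}$ gives $N_j=n\varepsilon^{j(j+1)/4}$ for $j<d$.

**Corollary 2.** *Let $\varepsilon\to0$. Then $\hat\pi_n$ converges in probability to the KR plan if and only if $n\varepsilon^{d(d-1)/4}\to\infty$. If $\varepsilon=n^{-\lambda}$ and $j(j-1)<4/\lambda<j(j+1)$ for some $j<d$, the limit is $\kappa_j$.*

**Conclusion and Future Work.** The MK and MI limits of [13] are two regimes of one matching problem, separated by a single effective sample size. Our results give no convergence rates. For subspaces of dimension at least two, Proposition 3 constrains the critical limit points, but we have not proved that there is only one.

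## 6 Supplementary Material

### 6.1 Preliminaries

The first lemma replaces continuity assumptions.

**Lemma 1.** *Let $h$ be a Borel map between Euclidean spaces and $P$ a probability measure on its domain.*

*(i) If $Z_n,Z_n'$ both have law $P$ and $Z_n-Z_n'\to0$ in probability, then $h(Z_n)-h(Z_n')\to0$ in probability. The convergence holds in $L^2$ if $h\in L^2(P)$.*

*(ii) If $h\in L^2(P)$ and $\gamma_n\in\Pi(P,h_\sharp P)$ converge weakly to $(\mathrm{Id},h)_\sharp P$, then $\int|y-h(x)|^2d\gamma_n\to0$.*

*Proof.* Approximate $h$, in $P$-probability or in $L^2(P)$, by a continuous compactly supported $h_0$. The marginals are fixed, so the approximation error does not depend on $n$. It remains to note that $h_0(Z_n)-h_0(Z_n')\to0$ in $L^2$, and that $\int|y-h_0(x)|^2d\gamma_n\to\|h-h_0\|_{L^2(P)}^2$. ∎

**Working at one level.** Fix $j<r$ and put

$$E=F_j,\quad k=\dim E,\quad S=K_j,\quad \varepsilon=w_{j+1},\quad N=N_j.$$

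Write $X_i=(U_i,A_i)$ and $Y_i=(V_i,B_i)$ in $E\oplus E^\perp$. Let $f,g$ be the densities of $\mu_E,\nu_E$.

Suppose $\varepsilon>0$. Take an orthonormal basis $e_1,\dots,e_k$ of $E$ adapted to the blocks, and set $\ell_s=\sqrt{\varepsilon/w_i}$ when $e_s\in E_i$. Define $\langle u,v\rangle=\sum_su_sv_s/\ell_s^2$ and $\|u\|^2=\langle u,u\rangle$. The Euclidean norm is still written $|\cdot|$. Then

$$\max_s\ell_s\to0,\qquad\prod_s\ell_s=\frac Nn,\qquad \mathrm{Leb}\{\|u\|\le t\}\le(2t)^k\frac Nn. \tag{1}$$

After division by $\varepsilon$, the score of a permutation $\rho$ is

$$\sum_i\big(\langle U_i,V_{\rho(i)}\rangle+A_i^\top DB_{\rho(i)}\big).$$

The matrix $D$ is diagonal with entries in $[0,1]$, and converges to the projector $D_\infty$ onto $E_{j+1}$.

Let $\sigma_0$ maximize $\sum_i\langle U_i,V_{\rho(i)}\rangle$, and write $\tilde V_i=V_{\sigma_0(i)}$ and $\tilde B_i=B_{\sigma_0(i)}$. For any random permutation $\rho$ chosen independently of $I$, the optimality of $\sigma$ and of $\sigma_0$ gives

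$$\mathbb E[A_I^\top DB_{\sigma(I)}]\ \ge\ \mathbb E\big[A_I^\top DB_{\rho(I)}-\langle U_I,\tilde V_I-V_{\rho(I)}\rangle\big]. \tag{2}$$

If $\bar\pi_n\rightharpoonup\pi$, the left side tends to $\int x^{j+1}\cdot y^{j+1}d\pi$, because the marginals are fixed in $\mathcal P_2$.

**Uniform labels.** Since $S$ is a.e. invertible, there are Borel maps $\alpha,\beta:E\times[0,1]\to E^\perp$ with the following property. For uniform $\xi$, the pair $(\alpha(u,\xi),\beta(S(u),\xi))$ has the conditional law, under $\kappa_{j+1}$, of the two $E^\perp$-components given $p_jx=u$. Its marginals are $\mu_u$ and $\nu_{S(u)}$. We may therefore realize the samples as

$$A_i=\alpha(U_i,\xi_i),\qquad B_i=\beta(V_i,\zeta_i),$$

where the labels $\xi_i,\zeta_i$ are i.i.d. uniform and independent of all the projections. As $\sigma_0$ depends only on the projections, the same is true of the labels $\xi_i$ and $\tilde\zeta_i=\zeta_{\sigma_0(i)}$.

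**Lemma 2 (Minty groups).** *Let $Z_i=U_i+\tilde V_i$ and $t>0$. Partition $E$ into a grid of boxes with sides $t\ell_1,\dots,t\ell_k$, and group the indices according to the box containing $Z_i$.*

*(i) Within a group, $\|U_i-U_{i'}\|$ and $\|\tilde V_i-\tilde V_{i'}\|$ are at most $\sqrt k\,t$.*

*(ii) If $t\max_s\ell_s\le R$, at most $(4R/t)^kn/N$ groups contain an index with $|Z_i|\le R$. Moreover $\mathbb P(|Z_I|>R)\le C/R^2$, with $C$ depending only on $\mu,\nu$.*

*Proof.* Exchanging two partners cannot improve $\sigma_0$, so $\langle U_i-U_{i'},\tilde V_i-\tilde V_{i'}\rangle\ge0$. Within a group, therefore,

$$\|U_i-U_{i'}\|^2+\|\tilde V_i-\tilde V_{i'}\|^2\le\|Z_i-Z_{i'}\|^2\le kt^2.$$

For (ii), the cube $[-R,R]^k$ meets at most $\prod_s(2R/(t\ell_s)+2)$ boxes, and we apply (1). The last bound is Markov's inequality, since $U_I\sim\mu_E$ and $\tilde V_I\sim\nu_E$. ∎

### 6.2 Proof of Proposition 1

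We use induction on $j$, simultaneously for all measures and all numbers of blocks $r\ge j$.

For $j=1$, compare $\sigma$ with the optimal matching of the projections on $E_1$. The other blocks contribute $O(w_2)=o(1)$ to the expected cost per point. Hence

$$\limsup\mathbb E|X_I^1-Y^1_{\sigma(I)}|^2\le W_2^2(\mu_{E_1},\nu_{E_1}).$$

Every limit point of $\bar\pi_n$ thus projects to the Brenier plan, and Lemma 1(ii) gives (H$_1$).

Now suppose the proposition holds at level $j<r$, and let $N=N_j\to\infty$. Then $N_{j-1}\to\infty$. The induction hypothesis, applied to $(\mu,\nu)$ and to $(\mu_E,\nu_E)$, gives (H$_j$) for both $\sigma$ and $\sigma_0$.

Form the groups of Lemma 2 with $t=N^{-1/(2k)}\to0$, and let $m_i$ be the size of the group of $i$. For fixed $m,R$ and large $n$,

$$\mathbb P(m_I\le m)\le \frac C{R^2}+\frac{m(4R)^k}{\sqrt N}.$$

So $m_I\to\infty$ in probability.

Define $\rho$ by redistributing the partners within each group, matching the labels $\xi_i$ to the labels $\tilde\zeta_i$ in increasing order. An order statistic of $m$ uniform variables has variance at most $1/(4(m+2))$. Conditioning on the projections gives

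$$\mathbb E|\xi_I-\zeta_{\rho(I)}|^2\le\mathbb E[1/m_I]\to0.$$

By Lemma 2(i), (1) and (H$_j$) for $\sigma_0$, we also have $V_{\rho(I)}-S(U_I)\to0$ in probability. Both $(V_{\rho(I)},\zeta_{\rho(I)})$ and $(S(U_I),\xi_I)$ have law $\nu_E\otimes\mathrm{Unif}[0,1]$. Lemma 1(i) gives $B_{\rho(I)}-\beta(S(U_I),\xi_I)\to0$ in $L^2$. By the choice of $\alpha$ and $\beta$,

$$\mathbb E[A_I^\top DB_{\rho(I)}]\to\int x^{j+1}\cdot y^{j+1}\,d\kappa_{j+1}.$$

It remains to bound the loss on $E$. The vectors $\tilde V_i-V_{\rho(i)}$ sum to zero over each group. If $i^*$ denotes the smallest index in the group of $i$, then

$$\sum_i\langle U_i,\tilde V_i-V_{\rho(i)}\rangle=\sum_i\langle U_i-U_{i^*},\tilde V_i-V_{\rho(i)}\rangle\le nkt^2=o(n).$$

By (2), every limit point $\pi$ of $\bar\pi_n$ satisfies $\int x^{j+1}\cdot y^{j+1}d\pi\ge\int x^{j+1}\cdot y^{j+1}d\kappa_{j+1}$. By (H$_j$), it is concentrated on $\{p_jy=S(p_jx)\}$. By (C), its projection on $F_{j+1}\times F_{j+1}$ is induced by $K_{j+1}$. Lemma 1(ii) now gives (H$_{j+1}$). ∎

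### 6.3 Proof of Proposition 2

Let $J=\sigma(1)$. Let $\mathcal G$ be the σ-field generated by $U_1,X_2,\dots,X_n,Y_1,\dots,Y_n$, that is, by all the data except $A_1$. The next estimate is non-asymptotic.

**Lemma 3 (Few possible partners).** *For each $\delta>0$ there is a constant $C_\delta$, independent of $n$ and of the weights, and a $\mathcal G$-measurable set $\mathcal C\subset\{1,\dots,n\}$ such that*

$$|\mathcal C|\le1+C_\delta N,\qquad\mathbb P(J\in\mathcal C)\ge1-\delta.$$

*Proof.* If $\varepsilon=0$, take $\mathcal C=\{J\}$. Assume $\varepsilon>0$. By exchangeability of the $X_i$, the index $J$ is uniform and independent of $(Y_1,\dots,Y_n)$. Choose $R$, independently of $n$ and the weights, so that the event

$$\Omega=\{|X_1|,\ |Y_J|,\ f(U_1),\ g(V_J)\le R\}$$

has probability at least $1-\delta/3$.

*Step 1: the candidates.* Let $M_l$ be the best normalized score for matching $X_2,\dots,X_n$ with the $Y$'s other than $Y_l$. These numbers do not depend on $X_1$, and $J$ maximizes $\langle U_1,V_l\rangle+A_1^\top DB_l+M_l$ over $l$. Define

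$$\phi(u)=\max_{l:\,|Y_l|\le R}\big(\langle u,V_l\rangle+M_l\big),$$

$$\mathcal C(u)=\{l:\ |Y_l|\le R,\ \ \langle u,V_l\rangle+M_l\ge\phi(u)-2R^2\}.$$

If no $Y_l$ has norm at most $R$, set $\mathcal C(u)=\emptyset$. On $\Omega$ we have $|A_1^\top DB_l|\le R^2$ whenever $|Y_l|\le R$, so $J\in\mathcal C(U_1)$.

*Step 2: the candidates are close together.* Let $\mathrm{diam}(u)$ be the $\|\cdot\|$-diameter of $\{V_l:l\in\mathcal C(u)\}$, taken as zero if the set is empty. For $l,l'\in\mathcal C(u)$,

$$\phi(u+\ell_se_s)\ge\phi(u)-2R^2+\frac{V_{l,s}}{\ell_s},\qquad \phi(u-\ell_se_s)\ge\phi(u)-2R^2-\frac{V_{l',s}}{\ell_s}.$$

Put $\Delta_s(u)=\phi(u+\ell_se_s)+\phi(u-\ell_se_s)-2\phi(u)\ge0$. Adding the two inequalities, and then exchanging $l$ and $l'$, gives

$$\mathrm{diam}(u)\le\sum_s\big(\Delta_s(u)+4R^2\big).$$

On a line parallel to $e_s$, the function $\phi$ is convex with slopes in $[-R/\ell_s^2,R/\ell_s^2]$. The integral of $\Delta_s$ over that line is $\ell_s^2$ times the total increase of the slope, so it is at most $2R$. Hence

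$$\int_{[-R,R]^k}\mathrm{diam}(u)\,du\le k(2R)^k(1+4R^2).$$

The function $\mathrm{diam}(\cdot)$ is independent of $U_1$. Therefore $\mathbb E[\mathrm{diam}(U_1)\mathbf 1_\Omega]\le kR(2R)^k(1+4R^2)$. Choose $t$, depending only on $k,R,\delta$, with $\mathbb P(\Omega,\ \mathrm{diam}(U_1)>t)\le\delta/3$.

*Step 3: counting.* Let $\mathsf n_l$ be the number of $l'\ne l$ with $\|V_{l'}-V_l\|\le t$. Since $J$ is independent of the $Y$'s, integrating first over $V_1$ and using (1) gives

$$\mathbb E[\mathsf n_J\mathbf 1_{g(V_J)\le R}]=(n-1)\,\mathbb P\big(\|V_1-V_2\|\le t,\ g(V_1)\le R\big)\le R(2t)^kN.$$

With $C_\delta=3R(2t)^k/\delta$, Markov's inequality gives $\mathbb P(\Omega,\ \mathsf n_J>C_\delta N)\le\delta/3$.

Thus, with probability at least $1-\delta$, we have $J\in\mathcal C(U_1)$ and $|\mathcal C(U_1)|\le1+\mathsf n_J\le1+C_\delta N$. Take $\mathcal C=\mathcal C(U_1)$ when this set has at most $1+C_\delta N$ elements, and $\mathcal C=\emptyset$ otherwise. ∎

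*Proof of Proposition 2.* Let $\varphi,\psi$ be continuous and bounded by $1$, and put $\bar\varphi(u)=\int\varphi(u,a)\,d\mu_u(a)$. By (H$_j$) and Lemma 1(i), $\bar\varphi(U_I)-\bar\varphi(S^{-1}(V_{\sigma(I)}))\to0$ in $L^2$. Reindexing and applying the law of large numbers yields, in $L^1$,

$$\frac1n\sum_i\bar\varphi(U_i)\psi(Y_{\sigma(i)})=\frac1n\sum_l\bar\varphi(S^{-1}(V_l))\psi(Y_l)+o(1)\to\int\varphi\otimes\psi\,d\kappa_j. \tag{3}$$

This step uses only (H$_j$).

Let $\Xi_i=(\varphi(X_i)-\bar\varphi(U_i))\psi(Y_{\sigma(i)})$, and fix $\delta>0$. Since $N\to0$, Lemma 3 gives $|\mathcal C|\le1$ for large $n$. Let $\sigma^*$ send $1$ to the element of $\mathcal C$ and match the remaining points optimally, with $\sigma^*=\mathrm{Id}$ if $\mathcal C=\emptyset$. This permutation is $\mathcal G$-measurable, and it equals $\sigma$ on $\{J\in\mathcal C\}$.

With $\sigma^*$ in place of $\sigma$, the product $\Xi_1\Xi_2$ has conditional mean zero given $\mathcal G$. Since $|\Xi_i|\le2$, it follows that $|\mathbb E\,\Xi_1\Xi_2|\le8\delta$. By exchangeability,

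$$\mathbb E\Big(\frac1n\sum_i\Xi_i\Big)^2\le\frac4n+8\delta.$$

As $\delta$ is arbitrary, this and (3) prove the proposition. ∎

### 6.4 Proof of Proposition 3

Pass to a subsequence with $\bar\pi_n\rightharpoonup\pi$ and $1/\Lambda\le N\le\Lambda$. Since $N_{j-1}\to\infty$, property (H$_j$) holds for both $\sigma$ and $\sigma_0$.

**Part (i).** Draw $A_1'\sim\mu_{U_1}$, independently of the data given $U_1$. Let $\pi_n'\in\Pi(\mu,\nu)$ be the law of $((U_1,A_1'),Y_J)$. Taking expectations in (3) gives $\pi_n'\rightharpoonup\kappa_j$.

Put $q_l=\mathbb P(J=l\mid\mathcal G)$. For $q>0$, Lemma 3 gives

$$\mathbb P(q_J<q)\le\delta+q(1+C_\delta\Lambda).$$

For continuous $h$ with values in $[0,1]$,

$$\mathbb E[h(X_1,Y_J)\mathbf 1_{q_J\ge q}]\le\frac1q\,\mathbb E\sum_lq_l\,\mathbb E[h(X_1,Y_l)\mid\mathcal G]=\frac1q\int h\,d\pi_n'.$$

Passing to the limit,

$$\int h\,d\pi\le\frac1q\int h\,d\kappa_j+\delta+q(1+C_\delta\Lambda).$$

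By approximation in $L^1(\pi+\kappa_j)$, this extends to indicators of Borel sets. Apply it to a $\kappa_j$-null set, and let $q\to0$ and then $\delta\to0$.

**Part (ii).** We find a positive fraction of indices whose partners under $\sigma_0$ can be exchanged profitably.

For independent $A,A'\sim\mu_u$ and $B,B'\sim\nu_{S(u)}$, define

$$\Gamma_c(u)=\mathbb E\big(-(A-A')^\top D_\infty(B-B')-c\big)_+ .$$

For $\mu_E$-a.e. $u$, the bilinear term is symmetrically distributed and a.s. nonzero. Thus $\Gamma_c(u)\uparrow\Gamma_0(u)>0$ as $c\downarrow0$. Fix $c>0$ so that

$$G=\{u:\ \Gamma_c(u)\ge c,\ f(u)\le1/c\}$$

has $\mu_E(G)\ge3/4$. Exchanging the partners of $i$ and $i'$ in $\sigma_0$ lowers the projected score by

$$\mathrm{sw}(i,i')=\langle U_i-U_{i'},\tilde V_i-\tilde V_{i'}\rangle.$$

*Step 1: many exchanges have bounded cost.* In Lemma 2, fix $R$ with $\mathbb P(|Z_I|>R)\le1/4$, and then $t$ with $(4R/t)^k\Lambda\le1/4$. Put $L=\sqrt k\,t$. For $0<\theta\le1$, call a pair of distinct indices $\theta$-*cheap* if

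$$U_i,U_{i'}\in G,\qquad\|U_i-U_{i'}\|\le\theta L,\qquad \mathrm{sw}(i,i')\le\theta L^2.$$

Let $P_\theta$ be the probability that $\{1,2\}$ is $\theta$-cheap.

In expectation, at least $n/2$ indices satisfy $U_i\in G$ and $|Z_i|\le R$. For large $n$ they lie in at most $n/4$ groups. So in expectation at least $n/4$ of them share a group with another such index, and such a pair is $1$-cheap by Lemma 2(i). By exchangeability $n(n-1)P_1\ge n/4$, hence $nP_1\ge1/4$.

*Step 2: shrinking a pair.* Fix all projections except $U_1=u+z$ and $U_2=u-z$. The projected score of $\rho$ is $\langle z,V_{\rho(1)}-V_{\rho(2)}\rangle$ plus a term independent of $z$.

Let $W(u,z)=\tilde V_1-\tilde V_2$, which is defined for a.e. $(u,z)$. The exchange cost is $\mathrm{sw}_{u,z}=2\langle z,W(u,z)\rangle$. For $\theta<1$, adding the optimality inequalities at $z$ and at $\theta z$ gives $(1-\theta)\langle z,W(u,z)-W(u,\theta z)\rangle\ge0$. Therefore

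$$\mathrm{sw}_{u,\theta z}\le\theta\,\mathrm{sw}_{u,z}. \tag{4}$$

Write $f_G=f\mathbf 1_G\in L^2(\mathrm{Leb})$. Express $P_\theta$ in the variables $(u,z)$, substitute $z\mapsto\theta z$, and use (4):

$$P_\theta\ge\theta^k\,2^k\,\mathbb E\iint\mathbf 1\{\|2z\|\le L,\ \mathrm{sw}_{u,z}\le L^2\}\,f_G(u+\theta z)f_G(u-\theta z)\,du\,dz.$$

The expectation is over the other projections. If the product of densities is replaced by $f_G(u+z)f_G(u-z)$, the right side becomes $\theta^kP_1$.

This replacement changes the integral by $o(1/n)$. Indeed, by (1) the domain of $z$ has volume $O(1/n)$ and shrinks to $0$. Uniformly on that domain, both products converge to $f_G^2$ in $L^1(du)$, by continuity of translations in $L^2$. So for each fixed $\theta$,

$$nP_\theta\ge\theta^k/4-o(1).$$

*Step 3: disjoint pairs.* The expected number of $\theta$-cheap pairs is at least $(\theta^k/8-o(1))n$. Discard every such pair that meets another one. The number discarded is at most the number of ordered triples of distinct indices $(i,i',i'')$ for which $\{i,i'\}$ and $\{i,i''\}$ are both $\theta$-cheap. Since $f\le1/c$ on $G$, the expected number of these triples is at most

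$$n^3\big(c^{-1}(2\theta L)^k\Lambda/n\big)^2=C'\theta^{2k}n,$$

with $C'$ independent of $\theta$ and $n$. Fix $\theta\in(0,1)$ with $C'\theta^k\le1/16$ and $\theta L^2\le c$. The remaining pairs are disjoint and depend only on the projections, and

$$\mathbb P(I\text{ is paired})\ge\theta^k/8-o(1).$$

*Step 4: the gain.* Obtain $\rho$ from $\sigma_0$ by exchanging partners in each remaining pair for which this increases the full score. Let $I'$ be the index paired with $I$, with $I'=I$ if there is none. Inequality (2) gives

$$\mathbb E[A_I^\top DB_{\sigma(I)}]\ge\mathbb E[A_I^\top D\tilde B_I]+\frac12\mathbb E\Big[\mathbf 1_{I'\ne I}\big(-(A_I-A_{I'})^\top D(\tilde B_I-\tilde B_{I'})-c\big)_+\Big].$$

Given the projections, $I'$ is uniform, because $i\mapsto i'$ is an involution. Also $U_{I'}-U_I\to0$ by (1). Lemma 1(i) and (H$_j$) for $\sigma_0$ then show that $\tilde V_I-S(U_I)$ and $\tilde V_{I'}-S(U_I)$ tend to zero in probability.

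By Lemma 1(i) again, we may replace $A_{I'}$, $\tilde B_I$ and $\tilde B_{I'}$ by

$$\alpha(U_I,\xi_{I'}),\qquad\beta(S(U_I),\tilde\zeta_I),\qquad\beta(S(U_I),\tilde\zeta_{I'}),$$

with errors tending to zero in $L^2$. Given $I$ and the projections, the four labels involved are independent and uniform on $\{I'\ne I\}$. The right side above therefore equals

$$\int x^{j+1}\cdot y^{j+1}\,d\kappa_j+\frac12\mathbb E[\mathbf 1_{I'\ne I}\,\Gamma_c(U_I)]+o(1).$$

Paired indices have $U_I\in G$, so

$$\int x^{j+1}\cdot y^{j+1}\,d\pi\ge\int x^{j+1}\cdot y^{j+1}\,d\kappa_j+\frac{c\,\theta^k}{16}.$$

The two plans have the same marginals, and (ii) follows. ∎

### 6.5 Proof of Proposition 5

*Step 1: the limit model is well defined.* Almost surely, $|a_i|+|b_i|=o(|i|)$ and $\mathsf u_i/i,\mathsf v_i/i\to1$ as $|i|\to\infty$. Thus $\Theta_0'<\infty$, and $\Theta_0\to0$ when $\eta_0\to\infty$ with the other variables fixed. Since $\eta_0$ is independent of those variables and unbounded, $0$ is a cut with positive probability. By the ergodic theorem, cuts are a.s. unbounded in both directions. On each finite interval the best permutation is a.s. unique, because the $a_i$ have densities and the $b_i$ are distinct.

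*Step 2: cuts for the samples.* Use the notation of Section 6.1 with $j=1$, and label both samples in increasing order of their projections. Define $\Theta_{n,p}$ and $\Theta'_{n,p}$ from $(U_i,A_i)$ and $(V_i,B_i)$ by the formulas of Section 4. If $\varepsilon\Theta_{n,p}\Theta'_{n,p}<1$, then $\sigma$ preserves $\{1,\dots,p\}$. Otherwise there would be $i\le p<i'$ with $\sigma(i')\le p<\sigma(i)$, and exchanging their partners would increase the score by

$$(U_{i'}-U_i)(V_{\sigma(i)}-V_{\sigma(i')})+\varepsilon(A_{i'}-A_i)\cdot(B_{\sigma(i)}-B_{\sigma(i')})>0.$$

*Step 3: local convergence.* Let $Q$ be the quantile function of $\mu_E$. Take a sequence $\omega=(\eta_i,\eta_i',\xi_i,\zeta_i)_{i\in\mathbb Z}$ of independent variables, with $\eta_i,\eta_i'$ standard exponential and $\xi_i,\zeta_i$ uniform. Realize the ordered source sample as

$$T_i=\frac{\eta_0+\dots+\eta_{i-1}}{\eta_0+\dots+\eta_n},\qquad U_i=Q(T_i),\qquad A_i=\alpha(U_i,\xi_i),$$

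and the target sample likewise. Let $t$ be an independent uniform variable on $(0,1)$, and set $I=\lceil nt\rceil$ and $u=Q(t)$.

Build the limit model from the shifted sequence $(\omega_{I+i})_i$, with parameter $\tau(u)$ and marks $a_i=\alpha(u,\xi_{I+i})$, $b_i=\beta(S(u),\zeta_{I+i})$. Its joint law with $t$ does not depend on $n$. We claim that for each fixed $i$, in probability,

$$nf(u)(U_{I+i}-U_I)-\mathsf u_i\to0,\qquad U_{I+i}-u\to0,\qquad A_{I+i}-a_i\to0. \tag{5}$$

Indices may be read modulo $n$, which matters only on an event of vanishing probability. Each $T_{I+i}$ is then exactly uniform. The law of large numbers gives $T_{I+i}-t\to0$ and $n(T_{I+i}-T_I)-\mathsf u_i\to0$. The last two limits in (5) follow from Lemma 1(i).

For the first, $Q$ is a.e. differentiable with $Q'=1/(f\circ Q)$. Since the law of $T_I$ is fixed,

$$\sup_{0<|z|\le\delta}\Big|\frac{Q(T_I+z)-Q(T_I)}z-Q'(T_I)\Big|\to0$$

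in probability as $\delta\to0$, uniformly in $n$. Lemma 1(i) gives $Q'(T_I)-Q'(t)\to0$ in probability, and (5) follows. The same statements hold for the target, with $S(u)$ and $g(S(u))$ in place of $u$ and $f(u)$.

*Step 4: distant points are negligible.* Apply a union bound to the unordered sample, and integrate first over the distinguished projection. For $R,L,\delta>0$, this gives

$$\mathbb P\Big(f(U_I)\le R,\ \exists i:\ L\le n|U_i-U_I|\le\frac{1+|A_i|}\delta\Big)\le\frac{2R}\delta\int(1+|a|)\mathbf 1_{1+|a|\ge\delta L}\,d\mu .$$

The bound does not depend on $n$ and tends to zero as $L\to\infty$. It also holds with the uniform index $I+p$ in place of $I$, for fixed $p$. Together with (5), it shows that

$$\chi_m=\sup_{|i-I-p|\ge m}\frac{1+|A_i|}{n|U_i-U_{I+p}|}$$

tends to zero in probability when $n\to\infty$ and then $m\to\infty$.

In the supremum defining $\Theta_{n,I+p}/n$, a pair with an index at distance at least $m'\ge m$ from $I+p$ contributes at most

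$$2\chi_m+\chi_{m'}\max_{|l-I-p|<m}|A_l|.$$

This is small in probability if we choose first $m$ and then $m'$ large. The finitely many other pairs are covered by (5). Hence

$$\frac{\Theta_{n,I+p}}{nf(u)}\le\Theta_p+o_{\mathbb P}(1),\qquad\frac{\Theta'_{n,I+p}}{ng(S(u))}\le\Theta'_p+o_{\mathbb P}(1).$$

*Step 5: convergence of the plans.* Let $p<0\le p'$ be the consecutive cuts surrounding $0$ in the limit model. Their law is fixed, and $\varepsilon n^2f(u)g(S(u))\to\tau(u)$. By Steps 2 and 4, with probability tending to one, $\sigma$ preserves $\{I+p+1,\dots,I+p'\}$ and is therefore optimal on that set.

Subtracting $U_I$ and $V_I$ from the projections does not change the optimal permutation of this set. Neither does multiplying the score by $n^2f(u)g(S(u))$. By (5) and uniqueness in the limit model, $\mathbb P(\sigma(I)=I+\mathsf s(0))\to1$.

For bounded Lipschitz $h$, averaging over $t$ now gives, with an error that vanishes in $L^1$,

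$$\int h\,d\hat\pi_n=\int_0^1H\big(t,(\omega_{\lceil nt\rceil+i})_i\big)\,dt+o(1).$$

Here $H=h\big((u,a_0),(S(u),b_{\mathsf s(0)})\big)$ is a bounded measurable function of $t$ and the shifted sequence. It does not depend on $n$, and its mean is $\int h\,d\pi^N$.

Replace $H$ by its conditional expectation given $t$ and the coordinates $|i|\le m$. The $L^1$ error tends to zero as $m\to\infty$, uniformly in $n$. The resulting integral has the same mean and variance $O(m/n)$. Thus $\hat\pi_n\rightharpoonup\pi^N$ in probability. The marginals of $\pi^N$ are then $\mu$ and $\nu$, and $\mathbb EW_2^2(\hat\pi_n,\pi^N)\to0$.

Finally, let $N^{(m)}$ tend to $0$ or to $\infty$. Choose increasing $n_m$ so that $\varepsilon_m=(N^{(m)}/n_m)^2\le1/m$ and the corresponding mean plan is within $1/m$ of $\pi^{N^{(m)}}$. Theorem 1 identifies the limit as $\pi_{\rm MI}$ or $\pi_{\rm MK}$, respectively. ∎
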